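\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\operatorname{var}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}

\title[Drift estimation from the energy]{Drift estimation from the energy of a linear SPDE with fractional noise: a sharp threshold on a fixed time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the leading drift parameter of a diagonalizable linear SPDE with additive cylindrical fractional noise can be recovered from one scalar signal, the energy $t\mapsto\|X(t)\|^2$, observed on a fixed time interval. For the stationary heat equation on a bounded domain in $\R^d$, with known Hurst index $H>d/4$, this is possible if and only if $H\le(d+1)/4$. In that range we construct a pathwise estimator from $n=2^J$ samples. Its error is of order $n^{2H-(d+1)/2}$ below the threshold and $(\log n)^{-1/2}$ at the threshold, which includes space-time white noise in dimension one. We prove that these rates are minimax, except when $d=1$ and $H\le3/8$, where optimality is left open. Above the threshold the laws of the energy for different diffusivities are equivalent. The results extend to diagonalizable equations whose eigenvalues obey a Weyl law.
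\end{abstract}

\maketitle

\section{Introduction}

Consistent drift estimators for parabolic SPDEs usually rest on a long time horizon or on a fine spatial resolution. The minimum-contrast estimators of \cite{KL86}, \cite{MP08} and \cite{KM19} are of the first kind. They need only the energy $\|X(t)\|^2$ of the solution, but they need it for a long time. A long horizon is also used in \cite{MT13} for a one-dimensional projection. On a fixed horizon one lets the number of Fourier modes grow (\cite{HR95}, \cite{CLP09}, \cite{Kr20}), shrinks the support of a sensor (\cite{AR21}), or evaluates the solution at points (\cite{PT07}, \cite{BT20}, \cite{LHY26}).

Our starting point is the pathwise least-squares estimator of K\v r\'\i\v z and \v Snup\'arkov\'a \cite{KS22}. They remove a Skorokhod integral by the chain rule, and what remains is a balance of the modal energies $x_k^2(t)$. Their estimator is consistent on a fixed horizon. It needs the modal energies separately, because it gives growing weights to the high modes. This suggests a question that lies between the two approaches. Does the total energy $\sum_kx_k^2(t)$ already determine the drift in finite time?

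We answer this question for diagonalizable equations with finite energy and known noise. Suppose that the leading operator has about $ax^\nu$ eigenvalues below $x$, and put $\kappa=2H-\nu$. The energy is finite exactly when $\kappa>0$. For the stationary solution we prove the following.
\begin{itemize}
\item If $\kappa\le1/2$, the energy determines the drift parameter. From $n=2^J$ equidistant samples it can be estimated with error $n^{\kappa-1/2}$ for $\kappa<1/2$, and $(\log n)^{-1/2}$ for $\kappa=1/2$ (Theorem \ref{thm:upper}).
\item If $\kappa>1/2$, the laws of the continuously observed energy are all equivalent, so no consistent estimator exists (Theorem \ref{thm:equiv}).
\item If $\kappa\le1/2$ and $4H-\nu>1$, the above rates are minimax (Theorem \ref{thm:lower}).
\end{itemize}
For the heat equation $\nu=d/2$, and consistent estimation requires no knowledge of the domain beyond its dimension and volume. We know of no earlier identifiability result for this observation scheme, even for white noise.

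The mechanism differs from that of a point sensor, where the parameter appears in the leading term of the quadratic variation. To leading order, $\|X(t)\|$ moves like a standard fractional Brownian motion (fBm), whatever the drift. The drift changes its spectrum at frequency $\omega$ only by a relative amount of order $|\omega|^{-\kappa}$. For sums of independent fBms, the corresponding threshold is due to Cheridito \cite{Ch01} and van Zanten \cite{vZ07}, and estimation of the smoother component is studied in \cite{DMS15} and \cite{CDM25}.

Those results suggest our threshold but do not imply it. The energy is not Gaussian, its components are dependent, and its local variance is a function of the signal itself. L\'evy's theorem, which identifies the radial noise for $H=1/2$, fails for other $H$ already in finite dimension \cite{HN05}. Girsanov's theorem for the whole solution does not help, since the laws of the solution are mutually singular.

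The main work is therefore in the two negative results. We reveal the norm one spline coefficient at a time. At each step we condition on the whole solution outside a short interval, and show that the coefficients inside are nearly Gaussian by the entropy inequality of Ledoux, Nourdin and Peccati \cite{LNP15}. The conditioning changes their mean only by a smooth function, which a prediction filter with many vanishing moments does not see. This last point is a quantitative form of the screening effect in kriging \cite{St02}.

Section \ref{s:setup} describes the model. The estimator is derived in Section \ref{s:der} and its convergence is proved in Section \ref{s:cons}. Section \ref{s:local} contains the local Gaussian approximation. Section \ref{s:neg} deduces the negative results and treats the heat equation, and Section \ref{s:concl} lists what remains open. The Appendix states the quoted tools and proves a bound from Malliavin calculus.

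\section{Problem setup}\label{s:setup}

\subsection{The model}
In a separable Hilbert space $V$ consider
\begin{equation}\label{eq:see}
\mathrm{d}X(t)=\lambda AX(t)\d t+BX(t)\d t+\mathrm{d}B^H(t),
\end{equation}
where $B^H$ is a cylindrical fBm with $H\in(0,1)$, and $\lambda>0$. There is an orthonormal basis with $Ae_k=-\alpha_ke_k$ and $Be_k=-\beta_ke_k$, where $0<\alpha_1\le\alpha_2\le\cdots$ and $\beta_k\ge0$. Throughout we assume that, for some $a,\nu>0$,
\begin{equation}\label{eq:ass}
\lim_{x\to\infty}\frac{\#\{k:\alpha_k\le x\}}{x^\nu}=a,\qquad
\lim_{k\to\infty}\frac{\beta_k}{\alpha_k}=0,\qquad \kappa:=2H-\nu>0 .
\end{equation}
Put $\mu_k=\lambda\alpha_k+\beta_k$ and $\sigma=H+\kappa/2$, so that $2\sigma=4H-\nu$.

We take $X$ to be the stationary solution on $\R$. Other initial conditions are treated in Remark \ref{rem:init}. Let $f_0(\omega)=c_H|\omega|^{-1-2H}$ be normalized by $\int(1-\cos\omega t)f_0(\omega)\d\omega=|t|^{2H}/2$. The modes $x_k=\langle X,e_k\rangle$ are independent centered Gaussian processes with spectral densities and covariances
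\[
f_k(\omega)=\frac{\omega^2f_0(\omega)}{\omega^2+\mu_k^2},\qquad
\rho_k(t)=\int e^{i\omega t}f_k(\omega)\d\omega=\mu_k^{-2H}\rho(\mu_kt),
\]
where $\rho$ is the covariance for unit drift and $\rho(0)=H\Gamma(2H)$; see \cite{CKM03}.

\subsection{Statistical problem}
We observe the energy
\[
\En(t)=\|X(t)\|^2=\sum_kx_k^2(t),\qquad\text{or equivalently}\qquad R(t)=\|X(t)\|,
\]
either for all $t\in[0,1]$ or at the times $i/n$, $0\le i\le n$, where $n=2^J$. Any other fixed horizon reduces to this one by self-similarity. Only $\lambda$ is unknown. For uniform statements it ranges over a nondegenerate compact interval $\Lambda\subset(0,\infty)$.

\subsection{Basic estimates}
It is convenient to allow any drift sequence in the class
\[
\M=\{\mu=(\mu_k):L^{-1}\le\mu_kk^{-1/\nu}\le L\},
\]
where $L$ is so large that $\M$ contains the sequences with $\lambda\in\Lambda$. Constants implied by $\lesssim$ are uniform over $\M$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We shall often use
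\begin{equation}\label{eq:sum}
\sum_k\min(t,1/\mu_k)^p\lesssim t^{p-\nu}\qquad(p>\nu,\ t>0).
\end{equation}
Define
\[
v(u)=\rho(0)-\rho(u),\qquad
w(u)=\tfrac12|u|^{2H}-v(u)=\int\frac{1-\cos\omega u}{1+\omega^2}f_0(\omega)\d\omega,
\]
\[
\varphi(u)=\rho(u)^2-\rho(0)^2+\rho(0)|u|^{2H}=v(u)^2+2\rho(0)w(u).
\]
Then $0\le v(u)\le\min(|u|^{2H}/2,2\rho(0))$ and $w''=\rho$. Moreover,
\begin{equation}\label{eq:rho}
|\rho(u)|\lesssim(1+|u|)^{2H-2},\qquad
|\rho^{(q)}(u)|\lesssim|u|^{2H-q}(1+|u|)^{-2}\quad(q\ge1,\ u\ne0).
\end{equation}
Indeed, a smooth dyadic piece $|\omega|\approx b$ of the spectral density contributes to $\rho^{(q)}(u)$ at most $C_pb^{q+2-2H}(1+b)^{-2}(1+b|u|)^{-p}$, for every $p$. For $q=1$ evenness gives a further factor $\min(1,b|u|)$. Summation over $b$ proves \eqref{eq:rho}.

Since there are infinitely many independent modes, $R(t)$ has moments of every negative order. Also $\var(\En(t)-\En(0))=4\sum_k(\rho_k(0)^2-\rho_k(t)^2)\lesssim|t|^{2H}$. By hypercontractivity, for every $p<\infty$,
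\begin{equation}\label{eq:R}
\|R(t)\|_p+\|1/R(t)\|_p\lesssim1,\qquad\|R(t)-R(s)\|_p\lesssim|t-s|^H .
\end{equation}

\section{Derivation of the estimator}\label{s:der}

In this section and the next, $\kappa\le1/2$. Write $\Delta_hg(t)=g(t+h)-2g(t)+g(t-h)$. For a standard fBm this difference has variance $c_0h^{2H}$, where $c_0=4-4^H$. The chain rule suggests that $(\Delta_h\En)^2$ is on average close to $4c_0h^{2H}\En$. This term is observed and does not involve $\lambda$, so we subtract it. For $h=2^{-j}$ put
\[
U_j=\frac1{2^j-1}\sum_{i=1}^{2^j-1}\Big(h^{-2H}\big(\Delta_h\En(ih)\big)^2-4c_0\En(ih)\Big).
\]
The covariance of $\En$ is $2\sum_k\rho_k^2$, and therefore
\[
\E U_j=-h^{2H}\sum_kG(\mu_kh),\qquad G(u)=4u^{-4H}\big(4\varphi(u)-\varphi(2u)\big).
\]
The second derivative of $4w(u)-w(2u)$ is $O(u^{2H})$ at zero. Together with \eqref{eq:rho} this gives
\begin{equation}\label{eq:G}
|G(u)|+|uG'(u)|\lesssim\min(1,u^{-2H}).
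\end{equation}

\begin{Lemma}\label{lem:Theta}
The constant $\Theta=\nu\int_0^\infty G(u)u^{\nu-1}\d u$ is positive.
\end{Lemma}

\begin{proof}
With $s=2H+\kappa$,
\[
\frac{\Theta}{4\nu}=(4-2^s)\int_0^\infty\frac{v(u)^2}{u^{s+1}}\d u
+2\rho(0)\int_0^\infty\frac{4w(u)-w(2u)}{u^{s+1}}\d u .
\]
The last integrand is positive, because $4(1-\cos x)-(1-\cos2x)=2(1-\cos x)^2$. This settles the case $s\le2$.

Let $s>2$ and put $e=2-2H$ and $z=s-2=\kappa-e$. The spectral formula for $v$ gives, for $0<y<2H$,
\[
\mathfrak m(y):=\int_0^\infty\frac{v(u)}{u^{y+1}}\d u
=\frac{C_H}{\Gamma(1+y)\sin(\pi y/2)\sin(\pi(y+e)/2)} .
\]
In the last integral of the first display we may replace $w$ by $w-\rho(0)u^2/2$, whose second derivative is $-v$. Two integrations by parts and the bound $v\le u^{2H}/2$ yield
\[
\frac{\Theta}{4\nu(2^s-4)}\ge\frac{\Gamma(3-e)\,\mathfrak m(z)}{(z+1)(z+2)}-\frac{\mathfrak m(\kappa)}2 .
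\]
The ratio of the subtracted term to the first one is
\[
\frac{\Gamma(3-e+\kappa)}{2\Gamma(3-e)\Gamma(1+\kappa)}\cdot
\frac{\sin(\pi(\kappa-e)/2)}{\sin(\pi(\kappa+e)/2)}
\le\frac{(1+\kappa)(2+\kappa)}4\le\frac{15}{16}.
\]
Here we used the log-convexity of $\Gamma$ and $0<e<\kappa\le1/2$.
\end{proof}

At $\kappa=1/2$ a single scale does not suffice, so we combine all of them. For $n=2^J$ let
\[
\I_n=\sum_{j=1}^J2^{j(1-2\kappa)},\qquad
T_n=-\frac1{\I_n}\sum_{j=1}^J2^{j(1-\kappa)}U_j,\qquad F_n(\lambda)=\E_\lambda T_n .
\]
Thus $\I_n\asymp n^{1-2\kappa}$ for $\kappa<1/2$, and $\I_n=\log_2n$ for $\kappa=1/2$.

The function $F_n$ is the average of the sums $h^\nu\sum_kG(\mu_kh)$, $h=2^{-j}$, with weights $2^{j(1-2\kappa)}/\I_n$. By \eqref{eq:ass}, the measures $h^\nu\sum_k\delta_{\mu_kh}$ converge vaguely to $a\nu\lambda^{-\nu}u^{\nu-1}\d u$, and $\alpha_k/\mu_k\to1/\lambda$. The tails are controlled by \eqref{eq:sum} and \eqref{eq:G}. Since $\I_n\to\infty$, we obtain, uniformly on $\Lambda$,
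\begin{equation}\label{eq:F}
F_n(\lambda)\to a\Theta\lambda^{-\nu},\qquad F_n'(\lambda)\to-a\nu\Theta\lambda^{-\nu-1}.
\end{equation}
This leads to two estimators:
\[
\bar\lambda_n=\big(a\Theta/|T_n|\big)^{1/\nu},\qquad
\hat\lambda_n=\text{the smallest minimizer of }|F_n(\cdot)-T_n|\text{ on }\Lambda .
\]
The first uses only $H$, $\nu$ and $a$. The second, like the estimator of \cite{KS22}, is defined implicitly through a compensator that depends on the parameter.

\section{Strong consistency}\label{s:cons}

Let $\iota=(j,i)$ index the terms of $T_n$, and write $h=h_\iota=2^{-j}$. Regard
\[
x=x_k(ih),\quad z=\Delta_hx_k(ih),\quad g=x_k(ih+h)-x_k(ih-h),\quad y=x+z/4
\]
as vectors in the first Wiener chaos. We add the subscripts $k,\iota$ when needed. By stationarity $g$ is orthogonal to $x$ and $z$, and $\|z\|+\|g\|\lesssim\min(h,1/\mu_k)^H$.

\begin{Lemma}\label{lem:bessel}
For vectors $\zeta_{k,\iota}$ in any Hilbert space,
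\[
\Big\|\sum_{k,\iota}z_{k,\iota}\otimes\zeta_{k,\iota}\Big\|^2\lesssim\sum_{k,\iota}h_\iota^{2H}\|\zeta_{k,\iota}\|^2 .
\]
\end{Lemma}

\begin{proof}
By orthogonality it suffices to treat one mode and scalar coefficients $h^{-H}c_{j,i}$. The terms of level $j$ have a Fourier transform of modulus $4h^{-H}\sin^2(h\omega/2)|P_j(h\omega)|$, where $P_j$ is the trigonometric polynomial with coefficients $c_{j,i}$. Since $f_k\le f_0$, its squared $L^2(f_k)$ norm over $2^l\le|\omega|<2^{l+1}$ is at most
\[
C\,2^{-2H(l-j)}\min(1,2^{l-j})^3\sum_ic_{j,i}^2\lesssim2^{-H|l-j|}\sum_ic_{j,i}^2 .
\]
Apply the triangle inequality in $j$ and Young's convolution inequality.
\end{proof}

\begin{Proposition}\label{prop:var}
We have $\var T_n\lesssim1/\I_n$.
\end{Proposition}

\begin{proof}
Write $-\I_nT_n=\sum_\iota b_\iota\big((\Delta_h\En(ih))^2-4c_0h^{2H}\En(ih)\big)$. Here $b_\iota\lesssim h^{\kappa-2H}$, so $\sum_\iota b_\iota^2h_\iota^{4H}\lesssim\I_n$. Since $\Delta_h(x_k^2)=2yz+g^2/2$, the centered variable $\Delta_h\En(ih)$ is the double Wiener integral of
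\[
S_\iota=L_\iota+N_\iota,\qquad L_\iota=\sum_k(y\otimes z+z\otimes y),\qquad N_\iota=\frac12\sum_kg\otimes g .
\]
Both parts have norm $\lesssim h^H$. Two indices of the same level at distance $l$ satisfy, by \eqref{eq:rho} and \eqref{eq:sum},
\begin{equation}\label{eq:NN}
\langle N_\iota,N_{\iota'}\rangle=\frac14\sum_k\langle g_{k,\iota},g_{k,\iota'}\rangle^2\lesssim h^{2\sigma}(1+l)^{2\sigma-4}.
\end{equation}
This is summable in $l$, because $2\sigma<5/2$.

By the product formula, it suffices to bound by $C\I_n$ the squared norms of
\[
\sum_\iota b_\iota S_\iota\otimes S_\iota\qquad\text{and}\qquad
\sum_\iota b_\iota\Big(S_\iota^2-c_0h^{2H}\sum_kx\otimes x\Big),
\]
where $S_\iota^2$ is the operator square. Call a sum \emph{negligible} if its part at level $j$ has squared norm $\lesssim h^{2\kappa-1+c}$ for some $c>0$. By the Cauchy--Schwarz inequality, a negligible sum has squared norm $\lesssim\I_n$.

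In the first tensor, Lemma \ref{lem:bessel} bounds all terms containing $L_\iota$. The sum of the terms $b_\iota N_\iota\otimes N_\iota$ is negligible by \eqref{eq:NN}, with $c=2\kappa$.

In the second tensor, mode $k$ contributes to the bracket
\[
z\otimes\zeta+\zeta\otimes z+\tfrac14\|g\|^2g\otimes g+\big(\|z\|^2-c_0h^{2H}\big)x\otimes x,
\qquad\|\zeta\|\lesssim h^H\mu_k^{-2H}.
\]
Lemma \ref{lem:bessel} handles the first two terms. The third gives a negligible sum by \eqref{eq:NN}. For the last, the spectral formula gives $|\|z\|^2-c_0h^{2H}|\lesssim h^{2H}\min(1,\mu_kh)^2$. Its part at level $j$ therefore has squared norm at most
\[
Ch^{2\kappa-1}\sum_k\min(1,\mu_kh)^4\sum_{0\le l\le1/h}\rho_k(lh)^2
\lesssim h^{2\kappa-1+2\sigma}\sum_{0\le l\le1/h}(1+l)^{4H-4}.
\]
This is negligible, since $2\sigma>\max(0,4H-3)$.
\end{proof}

\begin{Theorem}\label{thm:upper}
Assume \eqref{eq:ass} with $\kappa\le1/2$, and let $X$ be stationary. For every $\lambda\in\Lambda$, both $\bar\lambda_n$ and $\hat\lambda_n$ converge to $\lambda$ almost surely as $n=2^J\to\infty$. In particular, the laws of $\En|_{[0,1]}$ for different $\lambda$ are mutually singular. Moreover,
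\[
\sup_{\lambda\in\Lambda}\E_\lambda(\hat\lambda_n-\lambda)^2\lesssim
\begin{cases}n^{2\kappa-1},&\kappa<1/2,\\ 1/\log n,&\kappa=1/2.\end{cases}
\]
\end{Theorem}

\begin{proof}
Hypercontractivity gives $\E|T_n-F_n(\lambda)|^4\lesssim\I_n^{-2}\le J^{-2}$. Hence $T_n-F_n(\lambda)\to0$ almost surely, by the Borel--Cantelli argument also used in \cite{KS22}. By \eqref{eq:F} and Lemma \ref{lem:Theta}, $\bar\lambda_n\to\lambda$, and $|\hat\lambda_n-\lambda|\lesssim|T_n-F_n(\lambda)|$ for large $n$. Proposition \ref{prop:var} completes the proof.
\end{proof}

\section{Local Gaussian approximation of the norm}\label{s:local}

In this section $\mu\in\M$ and $\kappa>0$ are arbitrary.

\subsection{The local spectrum}
While $R$ is near a level $r$, it will be compared with a Gaussian process having the generalized covariance
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_r(t)&=-\frac{|t|^{2H}}2+\frac1{2r^2}\sum_k\mu_k^{-4H}\varphi(\mu_kt)\\
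&=\int(\cos\omega t-1)f_0(\omega)\Big(1+\frac{W_\mu(\omega)}{r^2}\Big)\d\omega ,
\end{aligned}
\end{equation}
where $W_\mu=\sum_k\big(f_k*f_k/(2f_0)-\rho_k(0)\big)$. For $\mu,\mu'\in\M$ put $\delta(\mu,\mu')=\sup_k|\log(\mu_k/\mu_k')|$.

\begin{Lemma}\label{lem:W}
For every $q\ge0$,
\[
|\omega^qW_\mu^{(q)}(\omega)|\lesssim(1+|\omega|)^{-\kappa},\qquad
|\omega^q(W_\mu-W_{\mu'})^{(q)}(\omega)|\lesssim\delta(\mu,\mu')(1+|\omega|)^{-\kappa}.
\]
\end{Lemma}

\begin{proof}
By scaling, $W_\mu(\omega)=\sum_k\mu_k^{-2H}b(\omega/\mu_k)$, where $bf_0$ is the spectral density, away from zero, of $v^2/2+\rho(0)w$. The second summand contributes $-\rho(0)/(1+\omega^2)$ to $b$. By \eqref{eq:rho}, $|u^q(v^2)^{(q)}(u)|\lesssim\min(1,|u|^{4H})$. A dyadic decomposition in $u$ then bounds the $q$th derivative of the Fourier transform of $v^2$ by $C|\omega|^{-1-q}\min(1,|\omega|^{-4H})$. Thus $|\omega^qb^{(q)}(\omega)|\lesssim\min(1,|\omega|^{-2H})$, and \eqref{eq:sum} gives the first claim. Differentiating a summand in $\log\mu_k$ preserves these bounds, which gives the second.
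\end{proof}

\subsection{Conditioning outside an interval}
The Cameron--Martin norm of $x_k$ is
\begin{equation}\label{eq:CM}
|g|_k^2=\frac1{4\pi^2c_H}\int(\omega^2+\mu_k^2)|\omega|^{2H-1}|\hat g(\omega)|^2\d\omega .
\end{equation}
Define $|g|_0$ by the same formula with $\mu_0=0$.

Let $I$ be an open interval of length $2\ell\lesssim1$, and let $\G$ be generated by $X(t)$, $t\notin I$. Write $X=M+\xi$, where $M=\E[X\mid\G]$ and $\xi$ is independent of $\G$. Denote the covariances of the modes $M_k$ and $\xi_k$ by $\bar C_k$ and $C_k$, so that $\bar C_k(t,s)+C_k(t,s)=\rho_k(t-s)$. Then $C_k$ is the reproducing kernel of $|\cdot|_k$ on functions vanishing outside $I$. Define $C_0$ likewise, and put $\bar R(t)=\E[R(t)\mid\G]$.

\begin{Lemma}\label{lem:cond}
We have $|C_0|\lesssim\ell^{2H}$ and $|C_k-C_0|\lesssim\ell^{2H}\min(1,\mu_k\ell)^2$. On the middle half $I'$ of $I$, for all $q\ge0$ and $p<\infty$,
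\[
\|M_k^{(q)}(t)\|_2\lesssim\ell^{-q}\mu_k^{-H},\qquad
\big\|\sup_{I'}|\bar R^{(q)}|\big\|_p\lesssim\ell^{-q}.
\]
\end{Lemma}

\begin{proof}
If $g$ vanishes outside $I$, then $\sup|g|\lesssim\ell^H|g|_0$. This bounds $C_0$. Splitting \eqref{eq:CM} at $|\omega|=1/\ell$, it also gives $|g|_0^2\le|g|_k^2\le(1+C\mu_k^2\ell^2)|g|_0^2$. Hence $0\le C_0-C_k\le\min(1,C\mu_k^2\ell^2)C_0$ as quadratic forms, and the pointwise bound follows.

For the bound on $M_k$, the case $q=0$ is clear. For $q\ge1$ scale to $\ell=1$, and denote the scaled drift again by $\mu_k$. Then $\|M_k^{(q)}(t)\|_2$ is the least Cameron--Martin norm of a function equal to $\rho_k^{(q)}(t-\cdot)$ outside $I$. Cut this function off near $t$ and split it into smooth dyadic pieces at distances $b\gtrsim1$ from $t$. By \eqref{eq:rho} and \eqref{eq:CM}, such a piece has norm $\lesssim b^{H-q}(1+\mu_kb)^{-1}$. The sum is $\lesssim(1+\mu_k)^{-1}\le\mu_k^{-H}$.

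Finally, $\bar R(t)$ is the Gaussian average of the norm with mean $M(t)$ and variances $C_k(t,t)=\rho_k(0)-\E M_k(t)^2$. Differentiation in $t$ acts under this average as
\[
\langle M'(t),\nabla\rangle+\frac12\sum_k\frac{\mathrm{d}C_k(t,t)}{\mathrm{d}t}\,\partial_k^2 .
\]
The $q$th derivatives of $M$ in $L^p(\Omega;V)$ and of $(C_k(t,t))_k$ in $\ell^1$ are $O(\ell^{-q})$. The $j$th derivative of the norm at $x$ is a multilinear form of size $O(\|x\|^{1-j})$. Iteration and \eqref{eq:R} give $\|\bar R^{(q)}(t)\|_p\lesssim\ell^{-q}$. The calculation is justified by first using $(\|x\|^2+\epsilon)^{1/2}$ in place of the norm. Sobolev's inequality gives the supremum.
\end{proof}

For finite measures $a,a'$ and a kernel $C$, write $\langle a,R\rangle=\int R\d a$ and $C(a,a')=\iint C\d a\d a'$. Let $\xi'$ be an independent copy of $\xi$. Put $X^\theta=M+\theta\xi+\sqrt{1-\theta^2}\,\xi'$, $R^\theta=\|X^\theta\|$ and
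\[
\tau(t,s)=\int_0^1\sum_kC_k(t,s)\frac{x_k^\theta(t)x_k(s)}{R^\theta(t)R(s)}\d\theta .
\]
For a vector $Y$ with coordinates $Y_b=\langle a_b,R\rangle$ and a test function $F$, the Gaussian covariance identity gives
\begin{equation}\label{eq:stein}
\E\big[(Y_b-\E[Y_b\mid\G])F(Y)\mid\G\big]=\sum_c\E\big[\tau(a_b,a_c)\partial_cF(Y)\mid\G\big].
\end{equation}
The next lemma shows that $\tau$ is nearly determined by the level of $R$.

\begin{Lemma}\label{lem:tau}
Let $r>0$ be $\G$-measurable, with $\|1/r\|_p\lesssim1$ and $\|r-R(t)\|_p\lesssim\ell^H$ for all $p<\infty$ and $t\in\bar I$. Put
\[
\Gamma_r=C_0+r^{-2}\sum_k\big(C_k\bar C_k+\tfrac12C_k^2-\rho_k(0)C_0\big).
\]
Then
\begin{equation}\label{eq:tau}
|\Gamma_r-C_0|\lesssim r^{-2}\ell^{2H+\kappa},\qquad\|\tau(t,s)-\Gamma_r(t,s)\|_2\lesssim\ell^{2H+\sigma}.
\end{equation}
Moreover, for $t\in I'$ and $|t-s|\lesssim\ell$,
\begin{equation}\label{eq:split}
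\Gamma_r(t,s)=\Phi_r(t-s)+\Gamma^\flat(t,s)+O\big((1+r^{-2})\ell^{2H+2}\big),
\end{equation}
where $|\partial_t^q\Gamma^\flat|\lesssim(1+r^{-2})\ell^{-q}$ for every $q\ge0$.
\end{Lemma}

\begin{proof}
By polarization, the integrand defining $\tau$ equals
\[
C_0+\frac{\frac12C_0\,(R^\theta(t)-R(s))^2+\Psi}{R^\theta(t)R(s)},
\]
where
\[
\Psi=\sum_k\Big((C_k-C_0)x_k^\theta(t)x_k(s)-\tfrac12C_0\big(x_k^\theta(t)-x_k(s)\big)^2\Big).
\]
The process $X^\theta$ has the law of $X$ and agrees with it at the endpoints of $I$. By Lemma \ref{lem:cond}, the summands of $\Psi$ therefore have $L^p$ norms $\lesssim\ell^{2H}\min(\ell,1/\mu_k)^{2H}$. They are independent, so \eqref{eq:sum} gives
\[
|\E\Psi|\lesssim\ell^{2H+\kappa},\qquad\|\Psi-\E\Psi\|_p\lesssim\ell^{2H+\sigma}.
\]
The other term in the numerator is $O(\ell^{4H})$ in $L^p$. Replacing the denominator under $\E\Psi$ by $r^2$ costs $O(\ell^{3H+\kappa})$. Both errors are $O(\ell^{2H+\sigma})$. Since $\E x_k^\theta(t)x_k(s)=\bar C_k+\theta C_k$, we have $C_0+r^{-2}\int_0^1\E\Psi\d\theta=\Gamma_r$. This proves \eqref{eq:tau}.

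For \eqref{eq:split}, note that $C_k\bar C_k+C_k^2/2=\rho_k(t-s)^2/2-\bar C_k^2/2$. Also $C_0=C_1+O(\ell^{2H+2})$ and $w(u)=\rho(0)u^2/2+O(|u|^{2H+2})$, so
\[
C_0(t,s)=-\tfrac12|t-s|^{2H}+\rho_1(0)\big(1+\tfrac12\mu_1^2(t-s)^2\big)-\bar C_1(t,s)+O(\ell^{2H+2}).
\]
Insert both formulas in $\Gamma_r$ and use $|\partial_t^q\bar C_k|\lesssim\ell^{-q}\mu_k^{-2H}$, which follows from Lemma \ref{lem:cond}.
\end{proof}

\subsection{Splines and prediction filters}
Fix an integer $m\ge10$. Let $N$ be the $m$-fold convolution of the uniform law on $[0,1]$, that is, the B-spline of order $m$. For a measure $\psi$, let $\psi_{h,i}$ be its image under $t\mapsto h(t+i)$. We use two choices of a compactly supported $\psi$.

\emph{Refinement.} The measure $N$ is a combination of the $N_{1/2,i}$ with generating polynomial $((1+z)/2)^m=p_0(z^2)+zp_1(z^2)$. The polynomials $p_0,p_1$ are coprime, so $p_0q_1-p_1q_0=1$ for some polynomials $q_0,q_1$. Let $\psi$ have generating polynomial $q_0(z^2)+zq_1(z^2)$. Then every $N_{1/2,i}$ is a finite combination of integer translates of $N$ and $\psi$.

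\emph{Sampling.} Let $\psi$ be the Dirac mass at zero.

In both cases we subtract finitely many multiples of translates of $N$, so that $\hat\psi(\omega)=O(|\omega|^m)$ at zero. The integer translates of $N$ and $\psi$ have a biorthogonal system, formed by the translates of two functions in $C_c^\infty$. Indeed, B-splines are linearly independent on each open cell, so they have such dual functions vanishing near the knots. The changes of basis above are finite and have finite inverses.

Call a real even function $u$ \emph{admissible} if $|\omega^qu^{(q)}(\omega)|\le1/2$ for $0\le q\le m$, and put
\[
\|u\|_*=\max_{q\le m}\sup_\omega\min(1,\omega^2)\,|\omega^qu^{(q)}(\omega)|,\qquad
(a,a')_u=\int\hat a\,\overline{\hat a'}\,f_0\,(1+u)\d\omega .
\]

\begin{Lemma}\label{lem:filter}
For every admissible $u$ and integer $n_0\ge0$ there is a real measure
\[
\eta=\psi+\sum_{i=-n_0}^{-1}e_i\psi_{1,i}+\sum_{i\in\mathbb Z}e_i'N_{1,i}
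\]
with the following properties, uniformly in $u$ and $n_0$.
\begin{itemize}
\item[(i)] $(\eta,N_{1,i})_u=0$ for all $i$, and $(\eta,\psi_{1,i})_u=0$ for $-n_0\le i<0$.
\item[(ii)] $\mathsf v:=(\eta,\eta)_u\asymp1$, $|\hat\eta(\omega)|\lesssim|\omega|^m$, and $|e_i|+|e_i'|\lesssim(1+|i|)^{3-m}$.
\item[(iii)] Replacing $u$ by an admissible $\tilde u$ changes $\mathsf v$ by $O(\|u-\tilde u\|_*)$, and the coefficients by $O(\|u-\tilde u\|_*(1+|i|)^{3-m})$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $[a,a']$ be the $2\pi$-periodization of $\hat a\,\overline{\hat a'}f_0(1+u)$. Say that a function on $[-\pi,\pi]$ has order $b$ if its $q$th derivative is $O(|\omega|^{b-q})$ for $q\le m$. The function $[N,N]$ has order $-1-2H$ and is $\gtrsim|\omega|^{-1-2H}$. Since $\hat\psi$ vanishes to order $m$ at zero, and $\hat N$ does so on $2\pi\mathbb Z\setminus\{0\}$, the quotient $P=[\psi,N]/[N,N]$ has order $m$.

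Define $\psi^\perp$ by $\hat\psi^\perp=\hat\psi-P\hat N$. It is orthogonal to all translates of $N$. The Gram matrix of its translates is the Toeplitz matrix of
\[
S=[\psi^\perp,\psi^\perp]=[\psi,\psi]-|P|^2[N,N].
\]
Both $P$ and $S$ are bounded in $C^{m-3}$ on the circle. Along the segment from $u$ to $\tilde u$, their derivatives are $O(\|u-\tilde u\|_*)$ in $C^{m-3}$, because the weight in $\|\cdot\|_*$ lowers orders by at most two.

For each $\omega$, the sequences $(\hat\psi(\omega+2\pi l))_l$ and $(\hat N(\omega+2\pi l))_l$ are linearly independent, by Poisson summation and the existence of dual functions. So $S$ is positive everywhere when $u=0$. Since $S(\omega)$ is a weighted squared distance of the first sequence from the span of the second, and $1+u\ge1/2$, we get $S\asymp1$ for all admissible $u$.

Let $\eta$ be $\psi^\perp$ minus its orthogonal projection on the $\psi^\perp_{1,i}$, $-n_0\le i<0$. Then (i) holds and $\mathsf v\asymp1$. The Gram matrices have entries $O((1+|i-i'|)^{3-m})$, and so do their inverses by Jaffard's theorem (A3). This decay is preserved by products, which gives (ii). The resolvent identity gives (iii).
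\end{proof}

\subsection{One step of the observation}
For $h=2^{-j}$ let $\D_j$ be the vector of all $\langle N_{h,i},R\rangle$ with $N_{h,i}$ supported in $[-1/j,1+1/j]$. A \emph{stage} of level $j$ starts from $\D_j$ and reveals variables $\langle\psi_{h,i},R\rangle$ one at a time, from left to right.
\begin{itemize}
\item A refinement stage uses all $i$ with $ih$ within $Ch$ of the window $[-1/(j+1),1+1/(j+1)]$. For large $j$ it determines $\D_{j+1}$.
\item A sampling stage uses $0\le i\le2^j$. For large $j$ it determines the values $R(ih)$ on $[0,1]$.
\end{itemize}
Each stage has $O(1/h)$ steps. The \emph{past} of a step consists of $\D_j$ and the $n_0$ variables revealed earlier in the same stage.

Assume now that $\sigma>1/2$. Choose a small $\varepsilon>0$ depending only on $H$ and $\nu$, and then $m$ with $\varepsilon(m-5)\ge4$. For the step at $t_*=ih$ put
\[
K=\lfloor h^{-\varepsilon}\rfloor,\qquad\ell=Kh,\qquad I=(t_*-\ell,t_*+\ell).
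\]
Let $r$ be the maximum of $h^\varepsilon$ and the nearest coordinate of $\D_j$ supported to the left of $I$. For large $j$ it is a function of the past, and it is also $\G$-measurable. By \eqref{eq:R}, the truncation at $h^\varepsilon$ is active with probability smaller than any power of $h$, and $r$ satisfies the assumptions of Lemma \ref{lem:tau}.

Let $\chi$ be smooth and even, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. By Lemma \ref{lem:W},
\[
u_\mu(\omega)=\chi(\omega/\sqrt h)\,r^{-2}W_\mu(\omega/h)
\]
is admissible for $\varepsilon<\kappa/4$ and large $j$, and
\begin{equation}\label{eq:uu}
\|u_\mu-u_{\mu'}\|_*\lesssim\delta(\mu,\mu')h^\kappa r^{-2}.
\end{equation}
Take the filter $\eta$ and the number $\mathsf v$ for $u_\mu$ and $n_0$. Let $\eta_\mu$ consist of those terms of $\eta_{h,i}$ that are supported in $I'$. Then $\langle\eta_\mu,R\rangle$ is the new variable plus a function of the past. Let $\mathsf Q_\mu$ be the normal law for the new variable that makes $\langle\eta_\mu,R\rangle$ centered with variance $h^{2H}\mathsf v$. Let $\mathsf P_\mu$ be its true conditional law given the past. We write $\He$ for the Hellinger distance.

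\begin{Proposition}\label{prop:step}
Let $\sigma>1/2$. There is $c>0$ such that, for all $\mu,\mu'\in\M$ and all steps of sufficiently high level,
\[
\E_\mu\He^2(\mathsf P_\mu,\mathsf Q_{\mu'})\lesssim h^{1+c}+\delta(\mu,\mu')^2h^{2\kappa}.
\]
\end{Proposition}

\begin{proof}
Constants that multiply $\varepsilon$ in an exponent will not depend on $m$.

\emph{Step 1: local coordinates.} Given $\G$, only the $O(K)$ functionals that meet $I$ are random. Among the $O(1)$ past functionals near each end of $I$, keep a maximal family whose restrictions to $I$ are linearly independent. The discarded ones are determined by these and $\G$. Call the remaining functionals $a_1,\dots,a_{n_1}$, with the new one last, and put $Y_b=\langle a_b,R\rangle$.

There are dual functions $g_b\in C_c^\infty(I)$, supported in intervals of length $O(h)$, with $|g_b^{(q)}|\lesssim h^{-q}$. Away from the ends we use the dual functions already constructed. Near an end there are finitely many configurations up to scaling. There we choose duals for the retained functionals and correct them by the interior duals.

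Since $|g_b|_0\lesssim h^{-H}$, the matrix $(C_0(a_b,a_c))$ has smallest eigenvalue $\gtrsim h^{2H}/K$. By \eqref{eq:tau} and $r\ge h^\varepsilon$, the same holds for $\Sigma=(\Gamma_r(a_b,a_c))$ if $\varepsilon$ is small.

\emph{Step 2: Gaussian approximation.} Let $\bar Y=\E[Y\mid\G]$ and $Z=\Sigma^{-1/2}(Y-\bar Y)$. By \eqref{eq:stein} and \eqref{eq:tau}, the conditional law of $Z$ has a Stein discrepancy $\mathsf S$ with $\E\mathsf S^2\lesssim h^{2\sigma-C\varepsilon}$. By Lemma \ref{lem:fisher}, its relative Fisher information $\mathsf J$ satisfies $\E\mathsf J\lesssim h^{-C'}$. For any $x>0$, inequality (A1) bounds its relative entropy by
\[
\mathsf S^2\log(1+\mathsf J/\mathsf S^2)\le\mathsf S^2\log(1+1/x)+x\mathsf J .
\]
Take $x=h^{C'+2}$. As $2\sigma>1$, the expected relative entropy of the law of $Y$ given $\G$ with respect to $\mathcal N(\bar Y,\Sigma)$ is $O(h^{1+c})$. By the chain rule, the same bound holds for the conditional laws of the last coordinate given the others. It then holds for their squared Hellinger distance too.

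\emph{Step 3: removing the conditioning.} By Lemma \ref{lem:filter}(ii), $\eta$ has vanishing moments up to order $m-5$. Taylor's formula and the decay of the coefficients give
\begin{equation}\label{eq:smooth}
|\langle\eta_\mu,F\rangle|\lesssim K^{5-m}\max_{q\le m-5}\ell^q\sup_{I'}|F^{(q)}|,
\qquad K^{5-m}\lesssim h^4 .
\end{equation}
In particular $\|\langle\eta_\mu,\bar R\rangle\|_2\lesssim h^4$, by Lemma \ref{lem:cond}.

Now pair \eqref{eq:split} with $\eta_\mu$ in the variable $t$. The term $\Gamma^\flat$ contributes $O(h^{4-2\varepsilon})$ by \eqref{eq:smooth}. In the term $\Phi_r$ we may restore the untruncated filter at the same cost, since $|\Phi_r(t)|\lesssim(1+r^{-2})|t|^{2H}$. We then use \eqref{eq:Phi}. Inserting the cutoff $\chi$ changes the spectral integral by at most
\[
Cr^{-2}\int_{|\omega|\le2h^{-1/2}}|h\omega|^mf_0(\omega)\d\omega\lesssim h^{m/2-2\varepsilon}.
\]
Lemma \ref{lem:filter}(i) therefore yields
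\[
\begin{aligned}
\Gamma_r(\eta_\mu,a_b)&=O(h^{2H+2-C\varepsilon})\qquad(b<n_1),\\
\Gamma_r(\eta_\mu,\eta_\mu)&=h^{2H}\mathsf v+O(h^{2H+2-C\varepsilon}).
\end{aligned}
\]

Consider, under $\mathcal N(\bar Y,\Sigma)$, the conditional law of the combination $\langle\eta_\mu,R\rangle$ given the first $n_1-1$ coordinates, and evaluate it at the true data. By the eigenvalue bound, its variance is $h^{2H}(\mathsf v+O(h^{2-C\varepsilon}))$. Since $\|Y_b-\bar Y_b\|_2\lesssim\ell^H$, its mean is $O(h^{H+2-C\varepsilon})$ in $L^2$. Its expected squared Hellinger distance from $\mathsf Q_\mu$ is thus $O(h^2)$.

With Step 2, this compares $\mathsf Q_\mu$ with the law of the new variable given both $\G$ and the past. But $\mathsf Q_\mu$ depends only on the past, and $\He^2$ is convex. Hence $\E_\mu\He^2(\mathsf P_\mu,\mathsf Q_\mu)\lesssim h^{1+c}$.

\emph{Step 4: changing the drift.} Write $\delta=\delta(\mu,\mu')$. By \eqref{eq:uu} and Lemma \ref{lem:filter}(iii), the values of $\mathsf v$ differ by $O(\delta h^\kappa r^{-2})$. The coefficients of $\eta_\mu-\eta_{\mu'}$ at distance $lh$ from $t_*$ are $O(\delta h^\kappa r^{-2}(1+l)^{3-m})$. Its total mass is $O(\delta h^{\kappa+4}r^{-2})$, because the untruncated filters have mass zero. Writing $R=R(t_*)+(R-R(t_*))$ and using \eqref{eq:R}, we get $\|\langle\eta_\mu-\eta_{\mu'},R\rangle\|_2\lesssim\delta h^{\kappa+H}$. So $\E_\mu\He^2(\mathsf Q_\mu,\mathsf Q_{\mu'})\lesssim\delta^2h^{2\kappa}$.
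\end{proof}

\section{Non-identifiability and optimality}\label{s:neg}

\subsection{Comparison of two drifts}
For a statistic $Z$, let $\TV_{\mu,\mu'}(Z)$ be the total variation distance between its laws under $\mu$ and $\mu'$. Put $\mathbf R_J=(R(i2^{-J}))_{0\le i\le2^J}$.

\begin{Proposition}\label{prop:tv}
Let $\sigma>1/2$. There are $c,C>0$ such that, for $\mu,\mu'\in\M$, all large $j_0$ and all $J\ge j_0$,
\[
\TV_{\mu,\mu'}(\mathbf R_J)\le\TV_{\mu,\mu'}(\D_{j_0})+C2^{-cj_0}
+C\delta(\mu,\mu')\Big(\sum_{j=j_0}^J2^{j(1-2\kappa)}\Big)^{1/2}.
\]
For fixed $j_0$, the first term tends to zero when $\mu'\to\mu$ coordinatewise in $\M$.
\end{Proposition}

\begin{proof}
Start from $\D_{j_0}$, run the refinement stages of levels $j_0,\dots,J-1$, and end with the sampling stage of level $J$. After each refinement stage retain only $\D_{j+1}$. If the initial law is the one under $\mu$ and the steps are drawn from $\mathsf P_\mu$, then every stage has its true law under $\mu$. So does the output $\mathbf R_J$.

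Replace all kernels by $\mathsf Q_{\mu'}$. By Proposition \ref{prop:step} and (A2), the law of the output changes in total variation by at most the last two terms of the claimed bound. The same holds for the chain of $\mu'$, with $\delta=0$. The two modified chains differ only in their initial laws. This proves the inequality.

If $\mu'\to\mu$ coordinatewise, drive both solutions by the same noise. They converge in $L^2(\Omega;V)$ by dominated convergence, so the laws of $\D_{j_0}$ converge weakly. Apply Lemma \ref{lem:fisher} with $I=(-1,2)$. By convexity of the Fisher information, the densities of $\D_{j_0}$ are bounded in $W^{1,1}$. Being tight, they are relatively compact in $L^1$, so they converge in $L^1$.
\end{proof}

\begin{Theorem}\label{thm:equiv}
Assume \eqref{eq:ass} with $\kappa>1/2$, and let $X$ be stationary. Then the laws of $\En|_{[0,1]}$ for all $\lambda>0$ are mutually absolutely continuous. Consequently, no sequence of estimators based on $\En|_{[0,1]}$ is consistent at two different values of $\lambda$.
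\end{Theorem}

\begin{proof}
Since $2H>\kappa$, we have $\sigma>\kappa>1/2$. The linear interpolant of $\mathbf R_J$ converges uniformly to $R$, and total variation is lower semicontinuous. Proposition \ref{prop:tv} thus gives, with a new $c>0$ and uniformly on $\M$,
\[
\TV_{\mu,\mu'}(R|_{[0,1]})\le\TV_{\mu,\mu'}(\D_{j_0})+C2^{-cj_0}.
\]
Hence the law of $R|_{[0,1]}$ is continuous in total variation under coordinatewise convergence in $\M$.

Next, changing one $\mu_k$ leads to an equivalent law. Indeed, lowering $\mu_k$ adds to $x_k$ an independent stationary Gaussian process whose spectral density is $O(|\omega|^{-3-2H})$ at infinity. After multiplication by a smooth cutoff equal to one on $[0,1]$, its paths have finite norm \eqref{eq:CM}. The Cameron--Martin theorem and Fubini's theorem give the equivalence.

Now use the parameter $\lambda'$ in the first $k_0$ modes and $\lambda$ in the others. The resulting laws of $R|_{[0,1]}$ are equivalent to the law under $\lambda$. As $k_0\to\infty$, they converge in total variation to the law under $\lambda'$. So every null set under $\lambda$ is a null set under $\lambda'$, and the converse follows by symmetry.
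\end{proof}

\begin{Theorem}\label{thm:lower}
Assume \eqref{eq:ass} with $\kappa\le1/2$ and $4H-\nu>1$, and let $X$ be stationary. As $n=2^J\to\infty$,
\[
\inf_{\tilde\lambda_n}\sup_{\lambda\in\Lambda}\E_\lambda(\tilde\lambda_n-\lambda)^2\asymp
\begin{cases}n^{2\kappa-1},&\kappa<1/2,\\ 1/\log n,&\kappa=1/2,\end{cases}
\]
where the infimum is over all estimators based on $(\En(i/n))_{0\le i\le n}$.
\end{Theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Take $\lambda$ in the interior of $\Lambda$ and put $\lambda_n=\lambda+b\I_n^{-1/2}$. The corresponding drift sequences satisfy $\delta\lesssim b\I_n^{-1/2}$. In Proposition \ref{prop:tv} let first $J\to\infty$ and then $j_0\to\infty$. The distance between the two laws of the sample has upper limit at most $Cb$, which is below $1/2$ for small $b>0$. By the two-point testing bound, every estimator then errs by at least $b\I_n^{-1/2}/2$ with probability at least $1/4$ under one of the two parameters.
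\end{proof}

\begin{Remark}\label{rem:init}
Let the solution start from any $X_0\in V$ at a time $-t_0<0$, before the observation begins. Its $k$th mode is the stationary one plus
\[
e^{-\mu_k(t+t_0)}\big(\langle X_0,e_k\rangle-x_k(-t_0)\big).
\]
Multiply these terms by a smooth cutoff supported in $I=(-t_0/2,2)$ and equal to one on $[0,1]$. They form a $\G$-measurable shift with square summable norms \eqref{eq:CM}. So the law of the solution on $[0,1]$ is equivalent to the stationary law. Theorem \ref{thm:equiv}, the strong consistency of both estimators, and the bound $\hat\lambda_n-\lambda=O_{\mathbb P}(\I_n^{-1/2})$ therefore remain valid.
\end{Remark}

\subsection{Example}
Let $A$ be the Dirichlet Laplacian on a smooth bounded domain $\mathcal O\subset\R^d$, and let $B$ be a known nonpositive multiple of the identity. This is the heat equation with mean reversion considered in \cite{KS22}, and $\En(t)$ is the integral of the squared solution over $\mathcal O$. Weyl's law gives
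\[
\nu=\frac d2,\qquad a=\frac{|\mathcal O|}{(4\pi)^{d/2}\Gamma(1+d/2)} .
\]
The energy is finite for $H>d/4$. It then determines the diffusivity if and only if $H\le(d+1)/4$:
\[
\begin{array}{c|c|c|c}
 &\text{error }n^{2H-(d+1)/2}&\text{error }(\log n)^{-1/2}&\text{equivalent laws}\\\hline
d=1&1/4<H<1/2&H=1/2&1/2<H<1\\
d=2&1/2<H<3/4&H=3/4&3/4<H<1\\
d=3&3/4<H<1&\text{none}&\text{none}
\end{array}
\]
Theorem \ref{thm:lower} covers all the listed rates except those for $d=1$ and $H\le3/8$.

Space-time white noise in dimension one is exactly critical. In this case Girsanov's theorem shows that adding a bounded measurable reaction term leads to an equivalent law. With Remark \ref{rem:init}, the energy therefore also determines the diffusivity of such a semilinear equation, without any knowledge of the reaction term.

\section{Conclusions}\label{s:concl}

Under \eqref{eq:ass} and with known noise, a long horizon is needed for estimation from the energy precisely when $2H-\nu>1/2$. Otherwise the energy on any fixed interval determines the drift parameter, although no individual mode is observed.

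Two questions remain open. We have not proved that the rate is optimal when $4H-\nu\le1$, where the errors in Proposition \ref{prop:step} are no longer summable. Nor have we identified the limit law of the estimator or the best constant in the risk.

\appendix
\section{Auxiliary results}

\subsection{Quoted results}

(A1) Let $Z$ be a centered random vector and $\mathsf T$ a random matrix with $\E Z_bF(Z)=\sum_c\E\mathsf T_{bc}\partial_cF(Z)$ for all test functions $F$. Put $\mathsf S^2=\E\|\mathsf T-\mathrm{Id}\|_{\rm HS}^2$, and let $\mathsf J$ be the Fisher information of $Z$ relative to the standard normal law. Then the relative entropy of $Z$ with respect to that law is at most $\frac12\mathsf S^2\log(1+\mathsf J/\mathsf S^2)$. This is the HSI inequality of \cite{LNP15}. It is stated there for smooth densities, and extends by Ornstein--Uhlenbeck smoothing, which increases neither $\mathsf S$ nor $\mathsf J$.

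(A2) Let $P$ and $Q$ be laws of a finite random sequence, with the same initial law and successive conditional laws $P_i$ and $Q_i$. Then $\TV(P,Q)^2\le C\,\E_P\sum_i\He^2(P_i,Q_i)$ with a universal constant $C$. This is the bound by the Hellinger process in \cite[Section V.4]{JS03}.

(A3) Let a matrix indexed by an interval of integers have entries bounded by $C_1(1+|i-i'|)^{-s}$, where $s>1$, and an inverse of operator norm at most $C_2$. Then the entries of the inverse have the same decay, with a constant depending only on $s$, $C_1$ and $C_2$. See \cite{Ja90} and \cite{GK14}.

\subsection{A bound on the Fisher information}

\begin{Lemma}\label{lem:fisher}
Let $\mu\in\M$, $I\subset(-1,2)$ and $h\le1$. Let $a_1,\dots,a_{n_1}$, $n_1\lesssim1/h$, be compactly supported measures of total variation $O(1)$. Suppose they have dual functions $g_b\in C_c^\infty(I)$ with $|g_b^{(q)}|\lesssim h^{-q}$ for $q\le2$. Then, given $\G$, the vector $Y=(\langle a_b,R\rangle)_b$ has a density. Its expected Fisher information is $O(h^{-C})$, with $C$ depending only on $H$.
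\end{Lemma}

\begin{proof}
Let $\Pi$ be the projection on the first $k_0$ modes and put $p=R\,\Pi X/\|\Pi X\|^2$, so that $\langle X/R,p\rangle=1$. Let $\Xi$ be one plus the $(H/2)$-H\"older norm of $p$ on $[-2,3]$. Any prescribed moment of $\Xi$ is bounded if $k_0$ is large. Indeed, the H\"older norms of $R$ and $\Pi X$ have all moments, and a grid of mesh $x^{4/H}$ gives
\[
\mathbb P\Big(\inf_{[-2,3]}\|\Pi X\|<x\Big)\lesssim x^{k_0-4/H}.
\]

Let $c\in\R^{n_1}$ be a unit vector, and choose $b$ with $|c_b|\ge n_1^{-1/2}$. Mollify $p$ at the scale $(C_1n_1\Xi)^{-2/H}$ to obtain $\tilde p$. For large $C_1$, the derivative of $c\cdot Y$ in the direction $g_b\tilde p$ differs from $c_b$ by at most $|c_b|/2$. This direction belongs to the Cameron--Martin space of $\xi$ and has norm $\lesssim(\Xi/h)^{C_2}$, where $C_2$ depends only on $H$. Hence the Malliavin matrix $\gamma$ of $Y$ with respect to $\xi$ satisfies $\|\gamma^{-1}\|\lesssim n_1(\Xi/h)^{2C_2}$.

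The first two Malliavin derivatives of $R(t)$ have norms $O(1)$ and $O(1/R(t))$, because $\sum_kC_k(t,t)\lesssim1$. By integration by parts \cite[Section 2.1]{Nu06}, the score of $Y$ given $\G$ is, up to sign, a conditional expectation of the divergence of $\gamma^{-1}DY$. The divergence is bounded from $\mathbb D^{1,2}$ to $L^2$. H\"older's inequality and \eqref{eq:R} complete the proof.
\end{proof}

\end{document}
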